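\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\C{\mathcal{C}}
\def\Test{\mathrm{Test}}
\def\Probe{\mathrm{Probe}}
\def\Sgn{\mathrm{Sgn}}

\title{Parallel Optimization based on Pairwise Comparison\\ beyond the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimization of a $\sigma$-strongly convex and $L$-strongly smooth function on $\R^n$ from pairwise comparisons, $m\le n$ of which can be made in each round. The best known accelerated bound is $O(n\sqrt{L/\sigma}\log(1/\varepsilon))$ sequential comparisons. We give two algorithms with faster linear rates. The first learns a metric from the comparisons. It replaces $L/\sigma$ by $K_*$, the smallest condition number attainable by a linear change of variables. For $K_*\le e^{\sqrt n}$ it needs $O(\frac nm\sqrt{K_*}\log(1/\varepsilon))$ rounds, plus an explicit term independent of $\varepsilon$. The second removes the condition number from the rate. For every function in the class, after an arbitrarily small random linear perturbation, it needs $(1+\theta)\frac{n}{2m}\log_2(1/\varepsilon)$ rounds plus a polynomial overhead, for any $\theta>0$. The constant $\frac{n}{2m}$ is optimal.
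\end{abstract}

\section{Introduction}
Many objectives in design, tuning and preference learning can be compared but not evaluated. Derivative-free optimization dispenses with gradients~\cite{CSV}. Optimization with a pairwise comparison (PC) oracle also dispenses with function values, and observes only which of two points is better~\cite{JNR}. When several comparisons can be collected at once, the relevant cost is the number of rounds.

Two algorithms for $\sigma$-strongly convex and $L$-strongly smooth objectives are closest to this work.

Matsui, Kumagai and Kanamori~\cite{MKK} proposed a block coordinate method that runs $m$ line searches in parallel. By their Theorem~1, an initial error $\Delta$ is reduced to $\varepsilon$ in expectation within
\begin{equation}\label{eq:old}
O\Big(\frac nm\Big(\frac L\sigma\Big)^3\log^2\frac{nL\Delta}{\sigma\varepsilon}\Big)
\end{equation}
rounds, when the comparisons inside the line searches are counted.

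Accelerated rates were obtained later~\cite{LGK,RM}. The sharpest is that of Lobanov's FOCUS method, which needs $O(n\sqrt{L/\sigma}\log(\Delta/\varepsilon))$ comparisons~\cite[Theorem~4.2]{Lob}. At fixed relative accuracy, the factor $n\sqrt{L/\sigma}$ is optimal in the worst case for $L/\sigma\le n^2$ \cite{Lob,Dorn}. FOCUS is sequential; a parallel version is suggested without proof in \cite[Section~5]{Lob}. Cutting-plane methods avoid the factor $\sqrt{L/\sigma}$, but their bounds contain $n^2$ in place of $n$ \cite{ZL,RM}.

The ratio $L/\sigma$ depends on the coordinates, and there is a long tradition of learning better ones~\cite{HO,SMG}. With gradients, multidimensional backtracking~\cite{KPSH} and online scaling~\cite{GCYU} compete with the best preconditioner at non-accelerated rates. With comparisons, a normalized Hessian can be estimated if the Hessian is Lipschitz continuous~\cite{Wang}. Our two theorems keep the function class of \cite{MKK} and assume nothing more about second derivatives.

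The contributions are as follows.
\begin{enumerate}
\item We prove an accelerated rate in terms of the best condition number $K_*\le L/\sigma$ over all linear changes of variables, with linear speedup for all $m\le n$ (Theorem~\ref{th:main}). Neither $K_*$ nor the change of variables is known to the algorithm. The key fact is that the metrics consistent with a list of comparisons form a convex set, from which a failed run removes a large part.
\item We determine the leading term of the smoothed complexity, in the sense of \cite{ST}. For every function in the class, under a random linear perturbation, it is $\frac{n}{2m}\log_2(1/\varepsilon)$ rounds. The remainder is uniform over the class and polynomial in $n$ and $L/\sigma$ (Theorem~\ref{th:smooth}).
\end{enumerate}
Both faster rates come with additive overheads, so their gain appears at high accuracy.

Section~\ref{pre} fixes the setting, and Section~\ref{mai} presents the algorithms and theorems. Section~\ref{exa} gives examples and Section~\ref{con} concludes. The proofs of the two theorems are in the appendices.

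\section{Preliminaries}\label{pre}
Let $\F_{\sigma,L}(\R^n)$ be the class of $\sigma$-strongly convex functions with $L$-Lipschitz gradient. We write $x^*$ and $f^*$ for the minimizer and minimum of $f$. Matrix norms are operator norms unless marked otherwise, and $O(\cdot)$ hides absolute constants.

For $H\succ0$ put $\|v\|_H^2=v^THv$. Let $\G_K(H)$ be the class of differentiable functions $F$ with
\begin{equation}\label{eq:class}
\tfrac12\|y-x\|_H^2\le F(y)-F(x)-\nabla F(x)^T(y-x)\le\tfrac K2\|y-x\|_H^2
\end{equation}
for all $x,y$. For $f\in\F_{\sigma,L}(\R^n)$ define
\[
K_*=\min\{K: f\in\G_K(H)\text{ for some }H\succ0\}\in[1,L/\sigma].
\]
Any such $H$ satisfies $(\sigma/K)I\preceq H\preceq LI$, so the minimum is attained.

\begin{df}[PC oracle]
The deterministic PC oracle returns $O_f(x,y)\in\{-1,+1\}$ with $O_f(x,y)(f(y)-f(x))\ge0$; ties are broken arbitrarily. A function $F$ is \emph{consistent} with this answer if $O_f(x,y)(F(y)-F(x))\ge0$.
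\end{df}

A \emph{round} consists of at most $m$ simultaneous queries, where $1\le m\le n$. The current solution after $T$ rounds is $\hat x_T$. Computation between rounds is not counted. The algorithms receive a number
\[
\Lambda\ge\max\{L/\sigma,\,n,\,4\}.
\]

We use two standard tools. The first is the polling test of direct search~\cite{KLT}. In the metric $H$, $\Test(x,r)$ makes the $2n$ queries $O_f(x,x\pm rH^{-1/2}e_i)$, and \emph{passes} if all answers are $+1$.

\begin{lem}\label{lem:test}
Let $F\in\G_A(H)$ be consistent with the answers of $\Test(x,r)$. If the test passes, then $F(x)-F^*\le nA^2r^2/8$. If it fails, then $F(x)-F^*\ge r^2/8$.
\end{lem}

The second is sign averaging, as in \cite{PV}. For a standard Gaussian $v$ and a unit vector $\nu$, we have $\E[\mathrm{sign}(\nu^Tv)v]=\sqrt{2/\pi}\,\nu$. Hence, if $s\in\{-1,+1\}$ differs from $\mathrm{sign}(\nu^Tv)$ with probability at most $p$, the Cauchy--Schwarz inequality gives
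\begin{equation}\label{eq:sign}
\big\|\sqrt{\pi/2}\,\E[sv]-\nu\big\|\le\sqrt{2\pi p}.
\end{equation}

\section{Main Results}\label{mai}
\subsection{Algorithm}
Algorithm~\ref{alg1} maintains a metric $H$ and a guess $K$ of the condition number. At any moment, let $\C_K$ be the closure of
\[
\{H':\ \Lambda^{-2}I\preceq H'\preceq I,\ \text{some }F\in\G_K(H')\text{ is consistent with all answers so far}\}.
\]
Both \eqref{eq:class} and consistency are linear inequalities in the pair $(F,H')$. Therefore $\C_K$ is convex and compact, and it shrinks as answers accumulate. We select its element of largest determinant, in the spirit of the inscribed ellipsoid method~\cite{TKE}. The idea of cutting a set of preconditioners appears in \cite{KPSH}, where the cuts are computed from gradients.

\begin{algorithm}[t]
\caption{Accelerated search with a learned metric}\label{alg1}
\begin{algorithmic}
\STATE {\bf Input:} $x_0\in\R^n$, $\eta>0$, $\Lambda$.
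\STATE {\bf Initialize:} $x=x_0$, $H=I$, $K=4$, $r=\eta$. Double $r$ until $\Test(x,r)$ passes.
\LOOP
\STATE {\bf (Block)} Put $k=2\sqrt K$, $\ell=\lceil\log_2(nk^2)\rceil$, $r'=2^{-\ell}r$. Run Algorithm~\ref{alg2} with $R=2^\ell r,2^{\ell-1}r,\dots,r'/2$. The first run starts at $x$, and each later run starts at the previous output. Let $x'$ be the last output.
\IF{$\Test(x',r')$ passes}
\STATE $(x,r)\leftarrow(x',r')$. The block \emph{succeeds}.
\ELSE
\STATE {\bf (Audit)} The block \emph{fails}. Audit each of its steps.
\IF{no $H'\in\C_K$ has $\log\det H'>\log\det H-1/6$}
\STATE {\bf (Update)} While $\C_K=\emptyset$, set $K\leftarrow4K$. Set $H\leftarrow\arg\max_{\C_K}\det$.
\STATE If $H$ has changed, double $r$ until $\Test(x,r)$ passes.
\ENDIF
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{One stage, written in coordinates in which $H=I$}\label{alg2}
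\begin{algorithmic}
\STATE {\bf Input:} a starting point $x_0=z_0$, a radius $R$, and $k,\ell,r'$.
\STATE Put $S=2^{14}k$, $h=R/(8k^{3/2})$, $\vartheta=1/(150\sqrt S)$, $\beta=\vartheta^4/(256(n+1)^2)$, and $N=C_0(n+\ell^2)$ with a large absolute integer $C_0$.
\FOR{$t=0,\dots,S-1$}
\STATE $p_t=(z_t-x_t)/(k+1)$, \ $y_t=x_t+p_t$, \ $B_t=[\,hI\ \ p_t\,]\in\R^{n\times(n+1)}$.
\STATE Let $\Probe_t(v)=O_f(y_t,y_t+\varrho_tB_tv)$, where $\varrho_t=\beta hr'/(\Lambda^3\|B_t\|^2)$.
\STATE {\bf (Direction estimate step)} Draw independent standard Gaussians $v_1,\dots,v_N\in\R^{n+1}$, and let $u_j$ be the first $n$ entries of $v_j$. In parallel, compute $d_t=\sqrt{\pi/2}\,N^{-1}\sum_j\Probe_t(v_j)u_j$.
\STATE {\bf (Search step)} Let $x_{t+1}$ be the best of $x_t$, $y_t$, $y_t-hd_t$ (two queries). Let $z_{t+1}$ be the projection of $z_t-Rd_t/\sqrt S$ onto $\{z:\|z-z_0\|\le R\}$.
\ENDFOR
\STATE {\bf Output:} $x_S$.
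\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg2} is a mini-batch relative of FOCUS. The monotone selection and the probe stretched along $z_t-y_t$ are both found in \cite{Lob}. We need a different analysis, because a single realized run must yield a conclusion about every function consistent with the answers.

The \emph{audit} of step $t$ serves only to collect more answers. It is the direction estimator of Zhang and Li~\cite{ZL}, applied to $\Probe_t$.
\begin{itemize}
\item[(i)] Put $\tilde e_i=\Probe_t(e_i)e_i$ for $i=1,\dots,n+1$.
\item[(ii)] Hold a knockout tournament in which $i$ beats $i'$ if $\Probe_t(\tilde e_i-\tilde e_{i'})=+1$ and loses otherwise. Let $j$ be the winner.
\item[(iii)] For each $i\ne j$, bisect $[0,1]$ until the length is at most $2\beta$. At the midpoint $c$, keep the upper half if $\Probe_t(\tilde e_i-c\tilde e_j)=+1$, and the lower half otherwise.
\end{itemize}
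This takes $O(\frac nm\ell)$ rounds.

In the \emph{Euclidean variant} of Algorithm~\ref{alg1}, $\C_K$ is $\{I\}$ if some $F\in\G_K(I)$ is consistent with all answers, and is empty otherwise.

\subsection{Convergence Properties under Deterministic Oracle}
\begin{theo}\label{th:main}
Suppose $f\in\F_{\sigma,L}(\R^n)$ and $1\le m\le n$. Put $\Delta=\max\{f(x_0)-f^*,\sigma\eta^2\}$, and let $0<\varepsilon\le\sigma\eta^2$. Then Algorithm~\ref{alg1} satisfies $\E[f(\hat x_T)-f^*]\le\varepsilon$ for all
\begin{equation}\label{eq:main}
T\ \ge\ C\,\frac{n+\log^2K_*}{m}\,\sqrt{K_*}\,\Big(\log\frac\Delta\varepsilon+n\log^3\Lambda\Big),
\end{equation}
where $C$ is an absolute constant. For the Euclidean variant, the same holds with $L/\sigma$ in place of $K_*$ and $\log^2\Lambda$ in place of $n\log^3\Lambda$.
\end{theo}
Appendix~\ref{app:main} contains the proof. The term $\log^2K_*$ is at most $n$ unless $K_*>e^{\sqrt n}$. A crude $\Lambda$ suffices, since only its logarithm appears.

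Compared with \eqref{eq:old}, the Euclidean variant lowers the exponent of $L/\sigma$ from $3$ to $1/2$, and that of $\log(1/\varepsilon)$ from $2$ to $1$. It also gives, for this class, the parallel speedup suggested in \cite{Lob}. The full algorithm then replaces $L/\sigma$ by $K_*$, which can be smaller by an arbitrary factor. Alternating the two variants and reporting the better point gives both bounds at once. The oracle is unchanged by strictly increasing transformations of $f$, so the theorem applies to those as well, with the error measured by $f$.

\subsection{Query Complexity}
For $K_*\le e^{\sqrt n}$, Theorem~\ref{th:main} uses $O(n\sqrt{K_*}\log(1/\varepsilon))$ queries as $\varepsilon\to0$, for every $m$. Counting possible answers gives a lower bound of order $n\log(1/\varepsilon)$ \cite{TG,JNR}. We now show that a small perturbation of the objective removes the remaining factor $\sqrt{K_*}$.

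Algorithm~\ref{alg3} estimates the columns of an inverse Hessian up to scaling. A comparison along the $l$-th column then bisects the $l$-th coordinate of the minimizer. The objective need not have a Hessian at its minimizer, but at most scales its gradient is close to a linear map. At the other scales, the algorithm falls back on a slow method. All its tests use $H=I$, and $O$ denotes the oracle of the function being minimized.

\begin{algorithm}[t]
\caption{Parallel bisection}\label{alg3}
\begin{algorithmic}
\STATE {\bf Input:} $x=x_0$, a bound $r_0$ on its distance to the minimizer, $\Lambda$, $\theta\in(0,1)$.
\STATE Put $P=\lceil C_1\Lambda/\theta\rceil$ with a large absolute constant $C_1$. Put $\tau=P^{-14}$, $J=P^{21}$, $q=(1+1/P)/2$, $r_i=2^{-iJ}r_0$, and $\Sgn(p,a,s)=O(p,p+\tau sa)$.
\FOR{epochs $i=0,1,\dots$}
\STATE {\bf (Direction estimate step)} Put $s=r_i/\tau$. Let the $l$-th row of $\hat W$ be the average of $\sqrt{\pi/2}\,\Sgn(x+su,e_l,s)u^T$ over $P^{20}$ independent standard Gaussians $u$. Let $a_l$ be the normalized $l$-th column of $\hat W^{-1}$, or $e_l$ if $\hat W$ is singular.
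\STATE {\bf (Search step)} Start from the box with center $c=x$ and half-widths $w_l=r_i$. Visit the coordinates cyclically, $m$ per round, until all $w_l\le r_{i+1}/P^3$. To visit $l$, put $s=Pw_l$, draw a standard Gaussian $u$ conditioned on $|u_l|\le\tau$ and $\|u\|\le P$, and set
\[
c_l\leftarrow c_l-(1-q)w_l\,\Sgn(c+su,a_l,s),\qquad w_l\leftarrow qw_l .
\]
All queries of a round use the center from the start of that round.
\IF{$\Test(c,r_{i+1}/P^2)$ passes}
\STATE $x\leftarrow c$.
\ELSE
\STATE {\bf (Fallback)} Put $y=x$, $r=r_i$, and repeat $\Test(y,r)$. On failure, move $y$ halfway to a neighbor that gave the answer $-1$. On a pass, stop if $r\le r_{i+1}/P^2$, and otherwise halve $r$. Finally set $x\leftarrow y$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:smooth}
Suppose $f\in\F_{\sigma,L}(\R^n)$, $1\le m\le n$ and $\rho>0$. Let $b$ be uniform on $[-\rho,\rho]^n$, and put $f_b(x)=f(x)-b^Tx$.
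\begin{itemize}
\item[(a)] Let $r_0\ge\|x_0-x^*\|+\sqrt n\rho/\sigma$, $0<\varepsilon<Lr_0^2$ and $\delta,\theta\in(0,1)$. With probability at least $1-\delta$ over $b$ and the algorithm, Algorithm~\ref{alg3} applied to $f_b$ satisfies $f_b(\hat x_T)-f_b^*\le\varepsilon$ for all
\[
T\ \ge\ (1+\theta)\frac{n}{2m}\log_2\frac{Lr_0^2}{\varepsilon}
+\Big(\frac\Lambda\theta\Big)^{C}\log\frac{2Lr_0}{\rho\delta},
\]
where $C$ is an absolute constant.
\item[(b)] Any algorithm that accesses $b$ only through comparisons of $f_b$, and satisfies $f_b(\hat x_T)-f_b^*\le\varepsilon$ with probability at least $1/2$, has
\[
T\ \ge\ \frac{n}{2m}\log_2\frac{\rho^2}{2L\varepsilon}-\frac1m .
\]
\end{itemize}
\end{theo}
Part (b) is the familiar counting argument~\cite{TG}; the new statement is that (a) matches it. The exponent $C$ is large and has not been optimized. If $f$ has a Hessian at its minimizer, no perturbation is needed.

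\begin{cor}\label{cor}
Suppose $f\in\F_{\sigma,L}(\R^n)$, $\nabla f$ is differentiable at $x^*$, and $r_0\ge\|x_0-x^*\|$. Then Algorithm~\ref{alg3} applied to $f$ satisfies, almost surely,
\[
\limsup_{T\to\infty}\frac1T\log_2(f(\hat x_T)-f^*)\le-\frac{2m}{(1+\theta)n}.
\]
\end{cor}
Both statements are proved in Appendix~\ref{app:smooth}.

\subsection{Generalization to Stochastic Oracle}
Suppose that each answer is correct with conditional probability at least $1/2+\mu$, for a known $\mu>0$. This is the case $\kappa=1$ of \cite{JNR,MKK}, and repetition applies as it does there. Replace the $j$-th query by a majority of $\lceil\mu^{-2}\log(2j^2/\delta)\rceil$ repetitions. By the Azuma--Hoeffding inequality, it is wrong with probability at most $\delta/(2j^2)$. Thus, with probability at least $1-\delta$, the whole run is a run with the deterministic oracle, in which $T$ rounds cost $O(\mu^{-2}T\log(2mT/\delta))$ rounds.

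\section{Examples}\label{exa}
We report no numerical experiments. Two examples show where the theorems gain.

Let $f(x)=g(Bx)$, with $g\in\F_{1,K}(\R^n)$ and an unknown invertible $B$. Then $K_*\le K$, whereas $L/\sigma\ge\mathrm{cond}(B)^2/K$. For $K=O(1)$ and $\mathrm{cond}(B)=n$, the earlier bounds quoted in the introduction are at least of order $n^2\log(\Delta/\varepsilon)$ comparisons. Theorem~\ref{th:main} gives $O(n\log(\Delta/\varepsilon)+n^2\log^3n)$, and these can be made $n$ at a time.

Next let $f(x)=\sum_i\phi(x_i)$, where $\phi''\in\{\sigma,L\}$ takes each value on a set of positive measure in every interval. Then $K_*=L/\sigma$, and $f$ is not $C^2$ on any open set. No change of variables helps, even locally. Theorem~\ref{th:smooth} still gives a rate independent of $L/\sigma$ for $f_b$.

\section{Conclusion}\label{con}
Pairwise comparisons suffice to attain the accelerated rate of the best linear preconditioner, with linear parallel speedup. After a small random perturbation, each comparison yields asymptotically one bit of the minimizer, whatever the condition number. We do not claim that either overhead is optimal, and the algorithms are designed for oracle complexity rather than running time. Natural next steps are to make the overhead of Theorem~\ref{th:smooth} polylogarithmic in $L/\sigma$, and to find the exact leading constant for the stochastic oracle.

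\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Within a stage, let $\bar d_t$ be the conditional mean of $d_t$ given everything before step $t$. For $\xi=(\xi_t)_{t<S}$ define the seminorm
\[
|\xi|_*=\frac1{\sqrt S}\max\Big\{\Big(\sum_t\|\xi_t\|^2\Big)^{1/2},\ \Big\|\sum_t\xi_t\Big\|,\ \frac1R\Big|\sum_t\xi_t^T(z_t-z_0)\Big|\Big\}.
\]
It satisfies $|\xi|_*\le\sqrt S\max_t\|\xi_t\|$. Call a block \emph{regular} if $|d-\bar d|_*\le1/50$ in each of its stages. The proof uses Lemmas~\ref{lem:reg} and~\ref{lem:cut}, which follow it.

\begin{proof}
Put $M=\Lambda^3$. For every $H$ with $\Lambda^{-2}I\preceq H\preceq I$ we have
\begin{equation}\label{eq:crude}
f/\sigma\in\G_M(H).
\end{equation}
Let $f\in\G_{K_*}(H_*)$. Then $f/L\in\G_{K_*}(H_*/L)$ and $\Lambda^{-2}I\preceq H_*/L\preceq I$. So $\C_K$ is never empty for $K\ge K_*$. Hence $K\le4K_*$, $k^2\le16\Lambda\le M$ and $\ell=O(\log\Lambda)$ throughout.

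\emph{Every regular failed block causes an update.} This is clear if $\C_K$ is empty after the audit. Otherwise take $H'\in\C_K$, and let $\lambda_i$ be the eigenvalues of $H^{-1}H'$. The matrix $H$ maximized $\log\det$ over an earlier convex set that contains $H'$. First-order optimality gives $\sum_i(\lambda_i-1)\le0$. By Lemma~\ref{lem:cut}, some $\lambda_i$ lies outside $(1/2,2)$. Thus
\[
\log\det H'-\log\det H\le\sum_i(\log\lambda_i-\lambda_i+1)\le\tfrac12-\log2<-\tfrac16 .
\]

\emph{There are few updates.} Since $-2n\log\Lambda\le\log\det H\le0$, there are at most $12n\log\Lambda+1$ updates for each value of $K$. In total there are $O(n\log^2\Lambda)$.

At the start of every block, $\Test(x,r)$ has passed in the current metric. By Lemma~\ref{lem:test} and \eqref{eq:crude},
\begin{equation}\label{eq:cert}
f(x)-f^*\le\sigma nM^2r^2/8 .
\end{equation}
By the same lemma, after an update the test passes at every radius larger than $\sqrt nMr$. So each update causes $O(\log\Lambda)$ doublings. Similarly, the initialization ends with $r\le6\sqrt{\Delta/\sigma}$, after $O(1+\log(\Delta/\varepsilon))$ tests.

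\emph{Counting rounds.} Put
\[
\Xi=\log\frac\Delta\varepsilon+n\log^3\Lambda,\qquad U=\frac{n+\log^2K_*}{m}.
\]
A successful block takes $O(U\sqrt K\ell)$ rounds. A failed block, with its audit, takes $O(U\sqrt K\ell^2)$. Follow the run until the first time that a block would start with $r\le\sqrt{\varepsilon/(\sigma n)}/M$. From then on the error is at most $\varepsilon/8$, by \eqref{eq:cert} and because $f(x)$ never increases. Up to that time the following hold.
\begin{itemize}
\item The initialization and all doublings take $O(U\Xi)$ rounds.
\item A successful block lowers $\log_2r$ by $\ell$, and doublings raise it by $O(\Xi)$ in total. So the values of $\ell$ over successful blocks sum to $O(\Xi)$. These blocks take $O(U\sqrt{K_*}\,\Xi)$ rounds.
\item Regular failed blocks take $O(U\sqrt{K_*}\,n\log^3\Lambda)$ rounds, by summing the geometric series over $K$.
\end{itemize}
In particular, the number of regular blocks is $O(\Xi)$.

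Let $W$ be the sum of $\ell^2$ over irregular blocks so far. By Lemma~\ref{lem:reg}, $e^W2^{-\#\{\text{regular blocks}\}}$ is a nonnegative supermartingale starting at $1$. With probability at least $1-\delta$ it never exceeds $1/\delta$. For $\delta=\varepsilon/(2\Delta)$ this gives $W=O(\Xi)$. On that event the time in question is $O(U\sqrt{K_*}\,\Xi)$. Outside it, the error is at most $\Delta$. The expected error is thus at most $\varepsilon/8+\varepsilon/2$.

In the Euclidean variant $H=I$ always, and $K\le4L/\sigma$ because $f/\sigma\in\G_{L/\sigma}(I)$. By Lemma~\ref{lem:cut}, a regular failed block empties $\C_K$. There is therefore at most one such block for each $K$, and there is no doubling after the initialization. The same count applies with $\Xi=\log(\Delta/\varepsilon)+\log^2\Lambda$.
\end{proof}

For the rest of this appendix we use coordinates in which $H=I$.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
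If the test passes, then $0\le\pm r\,\partial_iF(x)+Ar^2/2$ for all $i$. Hence $F(x)-F^*\le\|\nabla F(x)\|^2/2\le nA^2r^2/8$. If it fails, then $F(x')\le F(x)$ for some $x'$ at distance $r$ from $x$. Both points are within $\sqrt{2(F(x)-F^*)}$ of the minimizer, which gives the second claim.
\end{proof}

\begin{lem}\label{lem:reg}
Given the past, a block is irregular with probability at most $e^{-\ell^2}/2$.
\end{lem}
\begin{proof}
Ties among the Gaussian probes have probability zero, so the terms of $d_t$ are conditionally independent. Let $X=\Probe_t(v_1)w^Tu_1$, let $X'$ be an independent copy, and let $\epsilon$ be a random sign. Then $\epsilon X$ is Gaussian with variance $\|w\|^2$, so
\[
\E e^{X-\E X}\le\E e^{\epsilon(X-X')}\le\E e^{2\epsilon X}=e^{2\|w\|^2}.
\]
Thus the conditional mean of $\exp(w^T(d_t-\bar d_t))$ is at most $\exp(\pi\|w\|^2/N)$. For predictable $w_t$ with $\sum_t\|w_t\|^2\le1$, Chernoff's bound gives
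\[
\Pr\Big[\sum_tw_t^T(d_t-\bar d_t)>\tfrac1{100}\Big]\le\exp\Big(-\frac{N}{4\pi\cdot10^4}\Big).
\]
Let $w$ range over a $1/2$-net of the unit sphere of size at most $5^n$. Apply the bound in three ways: with $w_t=w$ at a single step and zero elsewhere; with $w_t=w/\sqrt S$; and with $w_t=\pm(z_t-z_0)/(R\sqrt S)$. If none of these events occurs, then $|d-\bar d|_*\le1/50$. A block involves at most $(2\ell+2)((S+1)5^n+2)=e^{O(n+\ell)}$ events. The claim follows for large $C_0$.
\end{proof}

For a function $F$ with $g_t=\nabla F(y_t)\ne0$, define
\[
\Gamma_t=\|B_t^Tg_t\|,\qquad\nu_t^F=B_t^Tg_t/\Gamma_t,\qquad\omega_t^F=hg_t/\Gamma_t .
\]
Thus $\omega_t^F$ consists of the first $n$ entries of the unit vector $\nu_t^F$. The next lemma involves no probability.

\begin{lem}\label{lem:stage}
Let $F\in\G_{k^2}(I)$ be consistent with the answers of a stage, with all $g_t\neq0$. If $F(x_0)-F^*\le R^2/2$ and $|d-\omega^F|_*\le1/25$, then $F(x_S)-F^*\le R^2/8$.
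\end{lem}
\begin{proof}
Let $x_F$ be the minimizer of $F$, so $\|z_0-x_F\|\le R$. Write $\omega_t=\omega_t^F$ and $a=R/\sqrt S$. We sum the usual inequality for a projected step,
\[
\|z_{t+1}-x_F\|^2\le\|z_t-x_F\|^2-2a\,d_t^T(z_t-x_F)+a^2\|d_t\|^2,
\]
and use the three parts of the seminorm. This gives
\begin{equation}\label{eq:regret}
\sum_t\omega_t^T(z_t-x_F)\le R\sqrt S\Big(\frac12+\frac12\Big(\frac{26}{25}\Big)^2+\frac2{25}\Big)<2R\sqrt S .
\end{equation}

Put $\gamma=kh$, so that $R^2=64k\gamma^2$. Suppose that the conclusion is false. By consistency, $F(y_t)-F^*\ge F(x_S)-F^*>8k\gamma^2$ for all $t$. Put $\chi_t=g_t^Tp_t/\Gamma_t\in[-1,1]$, so that $\|\omega_t\|^2=1-\chi_t^2$. Since $z_t-y_t=kp_t$, convexity gives
\[
\omega_t^T(z_t-x_F)\ge\gamma\Big(\frac{8\gamma^2}{\Gamma_t}+\chi_t\Big)\ge-\gamma .
\]
Call step $t$ \emph{weak} if $8\gamma^2/\Gamma_t+\chi_t<1/4$. In a weak step, $\chi_t<1/4$ and $\Gamma_t>6\gamma^2$.

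Consider a weak step with $\|d_t-\omega_t\|\le3/16$. Convexity gives $F(y_t)\le F(x_t)+\chi_t\Gamma_t$. Since $F(x_{t+1})\le F(y_t-hd_t)$, smoothness yields
\begin{align*}
F(x_{t+1})-F(x_t)&\le\Gamma_t(\chi_t-\omega_t^Td_t)+\tfrac12\gamma^2\|d_t\|^2\\
&\le\Gamma_t\big(\chi_t+\chi_t^2-\tfrac{13}{16}\big)+\gamma^2
\le-\tfrac12\Gamma_t+\gamma^2\le-2\gamma^2 .
\end{align*}
The values $F(x_t)$ never increase, and the initial gap is at most $32k\gamma^2$. So there are at most $16k\le S/20$ such steps. The number of steps with $\|d_t-\omega_t\|>3/16$ is at most $(16/3)^2S/625\le S/20$. Hence at most $S/10$ steps are weak, and
\[
\sum_t\omega_t^T(z_t-x_F)\ge\gamma S\Big(\frac9{40}-\frac1{10}\Big)=\frac{\gamma S}8=2R\sqrt S .
\]
This contradicts \eqref{eq:regret}.
\end{proof}

\begin{lem}\label{lem:cut}
After a regular failed block has been audited, $\C_K$ contains no $H'$ with $H/2\prec H'\prec2H$.
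\end{lem}
\begin{proof}
Let $F\in\G_M(I)$ be any function consistent with all answers. By \eqref{eq:crude}, $f/\sigma$ is one. The final test failed, so Lemma~\ref{lem:test} gives $F(y_t)-F^*\ge F(x')-F^*\ge r'^2/8$ at every step of the block. Hence $\|g_t\|\ge r'/2$ and $\Gamma_t\ge hr'/2$. By the choice of $\varrho_t$,
\[
|F(y_t+\varrho_tB_tv)-F(y_t)-\varrho_t\Gamma_t\,v^T\nu_t^F|\le\varrho_t\Gamma_t\beta\|v\|^2 .
\]
Every probe that was made therefore satisfies
\begin{equation}\label{eq:probe}
\Probe_t(v)\,v^T\nu_t^F\ge-\beta\|v\|^2 .
\end{equation}

For $F=f/\sigma$, \eqref{eq:probe} holds for every $v$, queried or not. Put $n'=n+1$. For a standard Gaussian $v$ and a unit vector $\nu$,
\[
\Pr[|v^T\nu|\le\beta\|v\|^2]\le\Pr[|v^T\nu|\le\sqrt{n'\beta}]+\Pr[\|v\|^2\ge\sqrt{n'/\beta}]\le2\sqrt{n'\beta}\le\vartheta^2/8 .
\]
By \eqref{eq:sign}, $\|\bar d_t-\omega_t^{f/\sigma}\|\le\vartheta$.

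Next consider the audit, and let $\nu_i=\tilde e_i^T\nu_t^F$. All its probes have $\|v\|^2\le2$. By \eqref{eq:probe}, phase (i) gives $\nu_i\ge-\beta$, and phase (ii) gives $\nu_j\ge\nu_i-2n'\beta$ for all $i$. In particular $\nu_j\ge n'^{-1/2}-2n'\beta>0$. In phase (iii), the current interval $[c^-,c^+]$ always satisfies
\[
c^-\nu_j-2\beta\le\nu_i\le c^+\nu_j+2n'\beta .
\]
Let $c_i$ be the final lower endpoint, $c_j=1$, and $c=\sum_ic_i\tilde e_i$. Then $|\nu_i-c_i\nu_j|\le4n'\beta$, so
\[
\big\|\nu_t^F-c/\|c\|\big\|\le8n'^{3/2}\beta\le\vartheta .
\]
The vector $c$ does not depend on $F$. Thus $\|\omega_t^F-\omega_t^{f/\sigma}\|\le2\vartheta$. By regularity, in every stage
\[
|d-\omega^F|_*\le\tfrac1{50}+3\vartheta\sqrt S=\tfrac1{25}.
\]

Now suppose that the lemma is false. The condition on $H'$ is open, so for some such $H'$ there is a consistent $F_0\in\G_K(H')$. Then $F=2F_0$ is consistent and belongs to $\G_{k^2}(H)\subset\G_M(H)$. Since $\Test(x,r)$ passed, $F(x)-F^*\le nk^4r^2/8\le(2^\ell r)^2/2$. Applying Lemma~\ref{lem:stage} to each stage in turn gives $F(x')-F^*\le r'^2/32$. This contradicts $F(x')-F^*\ge r'^2/8$.
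\end{proof}

\section{Proofs of Theorem~\ref{th:smooth} and Corollary~\ref{cor}}\label{app:smooth}
Put $G=\nabla f/L$ and $\mathcal A=\{A=A^T:\Lambda^{-1}I\preceq A\preceq I\}$. The map $G$ is $1$-Lipschitz, and $\nabla G\in\mathcal A$ almost everywhere. Absolute constants are absorbed by using $n\le\Lambda\le P/C_1$.

The search step makes
\[
J'=\Big\lceil\frac{J+3\log_2P}{\log_2(1/q)}\Big\rceil=(1+O(1/P))J
\]
sweeps over the coordinates. The values of $s$ used in epoch $i$ form a deterministic set $\Sigma_i\subset[r_{i+1}/P^2,\,P^{14}r_i]$ with $|\Sigma_i|\le2J$. Put $\alpha=P^{-90}$. Call epoch $i$ \emph{flat at $y$} if there is $A\in\mathcal A$ such that, for a standard Gaussian $u$,
\[
\Pr\big[\|G(y+su)-G(y)-sAu\|>\tau s\big]\le\alpha\qquad\text{for all }s\in\Sigma_i .
\]
Lemma~\ref{lem:flat} below shows that most epochs are flat at a random point.

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
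(a) Let $x_b$ be the minimizer of $f_b$. Then $\|x_0-x_b\|\le r_0$ and $\nabla f_b/L=G-G(x_b)$.

\emph{Correctness and cost of an epoch.} Apply Lemma~\ref{lem:test} to $F=f_b/\sigma\in\G_\Lambda(I)$. A point that passes the test at radius $r$ is within $\sqrt n\Lambda r/2\le P^2r$ of $x_b$. Thus $\|x-x_b\|\le r_i$ at the start of every epoch $i$.

Without the fallback, an epoch takes
\[
\lceil nP^{20}/m\rceil+\lceil nJ'/m\rceil+\lceil2n/m\rceil=(1+O(1/P))\,nJ/m
\]
rounds. In the fallback, each radius $r$ begins with $F(y)-F^*\le n\Lambda^2r^2/2$. Each move lowers $F$ by at least $r^2/8$, by strong convexity. There are at most $2J$ radii, so the fallback takes at most $P^3nJ/m$ rounds.

\emph{A flat epoch rarely falls back.} Condition on $b$ and the past, and suppose that epoch $i$ is flat at $x_b$, with matrix $A$. Call a query point $p$ at scale $s$ \emph{linear} if $\|G(p)-G(x_b)-A(p-x_b)\|\le\tau s$. For a linear $p$ and a unit vector $a$, smoothness gives
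\begin{equation}\label{eq:lin}
\Sgn(p,a,s)\,a^TA(p-x_b)\ge-2\tau s .
\end{equation}
If $\|c-x_b\|\le s$, then the density of $c+su$ relative to that of $x_b+su$ has second moment at most $e$. Hence $c+su$ fails to be linear with probability at most $\sqrt{e\alpha}$.

Let $W=DA$ with $D=\mathrm{diag}(1/\|Ae_l\|)\succeq I$. Its rows are unit vectors. In the direction estimate step we have $\|x-x_b\|\le\tau s$. By \eqref{eq:lin}, the answer for row $l$ differs from $\mathrm{sign}((Wu)_l)$ only if the point is not linear or $|(Wu)_l|\le3\tau\Lambda$. This has probability at most $\sqrt{e\alpha}+3\tau\Lambda\le P^{-13}$. By \eqref{eq:sign}, each row of $\hat W$ has bias at most $P^{-6}/2$. Its total variance is at most $2nP^{-20}$. Chebyshev's inequality shows that $\|\hat W-W\|\le P^{-5}$, except with probability $8n^2P^{-8}\le P^{-6}$.

On this event $\hat W$ is invertible, and $\hat Wa_l$ is a positive multiple of $e_l$. Since $Aa_l=D^{-1}Wa_l$ and $\|Aa_l\|\ge1/\Lambda$, we obtain
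\begin{equation}\label{eq:dual}
\|Aa_l-\lambda_le_l\|\le P^{-5}\qquad\text{for some }\lambda_l\ge1/P .
\end{equation}

Suppose that the box contains $x_b$ at the start of a round, as it does initially. Its half-widths differ by a factor of at most $2$, so $\|c-x_b\|\le2\sqrt nw_l\le s$. The conditioning event for $u$ has probability at least $\tau/4$. Hence $p=c+su$ fails to be linear with probability at most $4\sqrt{e\alpha}/\tau$. If $p$ is linear, then \eqref{eq:lin}, \eqref{eq:dual} and $\|p-x_b\|\le2Ps$ give
\[
\Sgn(p,a_l,s)\,(c-x_b)_l\ge-\tau s-P(2\tau s+2P^{-4}s)\ge-w_l/P .
\]
So the reduced box still contains $x_b$. There are $nJ'\le P^{22}$ visits, so the box loses $x_b$ with probability at most $P^{-6}$. If it does not, the final center has
\[
F(c)-F^*\le\tfrac12\Lambda n(r_{i+1}/P^3)^2<\tfrac18(r_{i+1}/P^2)^2,
\]
and the test passes. Thus a flat epoch falls back with conditional probability at most $2P^{-6}$.

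Let $X$ be the number of flat epochs that fall back among the first $E$. Then $\E e^X\le\exp(4P^{-6}E)$, and so
\begin{equation}\label{eq:fall}
\Pr[X>4P^{-6}E+\log(2/\delta)]\le\delta/2 .
\end{equation}

\emph{Few epochs are not flat.} We have $b=\nabla f(x_b)$, and $\nabla f$ multiplies volumes by at most $L^n$. So the law of $x_b$ is at most $(Lr_0/\rho)^n$ times the uniform law on $x_0+[-r_0,r_0]^n$. Apply Lemma~\ref{lem:flat} with $t=n\log(Lr_0/\rho)+\log(12/\delta)$, and combine it with \eqref{eq:fall}. With probability at least $1-\delta$, the first $E$ epochs contain at most
\[
16P^{-6}E+P^{261}\log\frac{2Lr_0}{\rho\delta}
\]
fallbacks. They then take at most
\[
(1+O(1/P))\frac{nJE}m+P^{O(1)}\log\frac{2Lr_0}{\rho\delta}
\]
rounds. Choose $E=\lceil\frac1{2J}\log_2(Lr_0^2/\varepsilon)\rceil$. All later solutions have error at most $Lr_E^2/2\le\varepsilon$. This proves (a) for large $C_1$.

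(b) Fix the random seed of the algorithm. Then $\hat x_T$ takes at most $2^{mT}$ values. If $f_b(x)-f_b^*\le\varepsilon$, then $\|\nabla f(x)-b\|\le\sqrt{2L\varepsilon}$. The success probability is therefore at most $2^{mT}(2L\varepsilon/\rho^2)^{n/2}$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
With $A=\nabla G(x^*)\in\mathcal A$, all but finitely many epochs are flat at $x^*$. The proof of \eqref{eq:fall} applies with $b=0$. Take $\delta=E^{-2}$ and use the Borel--Cantelli lemma. Almost surely, the first $E$ epochs take at most $(1+\theta)nJE/m$ rounds for all large $E$. After them the error is at most $Lr_0^2\,4^{-JE}/2$.
\end{proof}

The last lemma is a quantitative form of Rademacher's theorem. The principle behind it, that a Lipschitz map is nearly affine at most places and scales, is classical~\cite{Dor}. We need a version with polynomial dependence on $n$ and an exponential tail, and we prove it directly.

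\begin{lem}\label{lem:flat}
Let $Y$ be uniform on $x_0+[-r_0,r_0]^n$, and let $t>0$. With probability at least $1-6e^{-t}$, at most $1+12P^{-6}E+P^{259}t$ of the first $E$ epochs are not flat at $Y$.
\end{lem}
\begin{proof}
Let $\mathcal D_i$ be the partition of the cube into grid cubes of side $2r_i$. For any cube $Q$, let $A(Q)\in\mathcal A$ be the average of $\nabla G$ over $Q$. Let $A_i=A(Q)$ for the cube $Q\in\mathcal D_i$ that contains $Y$. Then $(A_i)$ is a martingale.

Fix $i\ge1$ and condition on $\mathcal D_{i-1}$. Put $A=A_{i-1}$, $h=2r_{i+2}$ and
\[
V_i=\E[\|A_{i+2}-A\|_F^2\mid\mathcal D_{i-1}]=\E[\|A_{i+2}\|_F^2\mid\mathcal D_{i-1}]-\|A\|_F^2 .
\]
Let $Y'$ be the lower corner of the cube of $\mathcal D_{i+2}$ that contains $Y$. We claim that, for every fixed $v$,
\begin{equation}\label{eq:path}
\E\big[\|G(Y'+v)-G(Y')-Av\|\ \big|\ \mathcal D_{i-1}\big]\le\|v\|_1\sqrt{V_i}+\frac{\|v\|_1^2}{2r_{i-1}}+4n^{3/2}h .
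\end{equation}

Round the entries of $v$ toward zero to get $v'\in h\mathbb Z^n$. This changes the norm on the left by at most $2\sqrt nh$. Join $Y'$ to $Y'+v'$ by $n$ axis-parallel legs, made of at most $\|v\|_1/h$ grid edges. To an edge $[y,y+he_l]$ attach the cube $Q=y+[0,h]^n$. The vector $hA(Q)e_l$ is the difference of the averages of $G$ over two opposite faces of $Q$. These differences telescope along a leg. At each end of the leg, the face average is within $\sqrt nh$ of the value of $G$. Therefore
\[
\|G(Y'+v')-G(Y')-Av'\|\le2n^{3/2}h+h\sum_Q\|A(Q)-A\| .
\]
Each $Q$ is a translate of the cube of $Y$ by a fixed grid vector of $\ell_1$-norm at most $\|v\|_1$. It leaves the cube of $\mathcal D_{i-1}$ with probability at most $\|v\|_1/(2r_{i-1})$, and $\|A(Q)-A\|\le1$ always. Inside that cube, its law is dominated by the uniform law on the small cubes. Thus $\|A(Q)-A\|$ has conditional mean at most $\sqrt{V_i}+\|v\|_1/(2r_{i-1})$. This proves \eqref{eq:path}.

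Define the $\mathcal D_{i+2}$-measurable variable
\[
Z_i=\sum_{s\in\Sigma_i}s^{-1}\,\E_u\|G(Y'+su)-G(Y')-sAu\| .
\]
Replacing $Y'$ by $Y$ changes each term by at most $2\sqrt nh/s\le P^32^{-J}\le\alpha\tau/2$. So if $Z_i\le\alpha\tau/2$, then epoch $i$ is flat at $Y$, by Markov's inequality. Let $\iota_i$ be the indicator of $Z_i>\alpha\tau/2$. From \eqref{eq:path} with $v=su$,
\[
\E[\iota_i\mid\mathcal D_{i-1}]\le\frac{4J}{\alpha\tau}\big(n\sqrt{V_i}+P^{17}2^{-J}\big)\le P^{126}\sqrt{V_i}+P^{-7}\le P^{-6}+P^{258}V_i .
\]

Put $\Psi_i=2-\|A_i\|_F^2/n\in[1,2]$ and $\lambda=1/(4nP^{258})$. Since $e^\lambda-1\le2\lambda$,
\[
\E[\Psi_{i+2}e^{\lambda\iota_i}\mid\mathcal D_{i-1}]\le\Psi_{i-1}-\frac{V_i}n+4\lambda(P^{-6}+P^{258}V_i)\le\Psi_{i-1}e^{4\lambda P^{-6}} .
\]
Iterate this over the indices $1\le i<E$ in one residue class modulo $3$. We get $\E\exp(\lambda\sum\iota_i)\le2\exp(4\lambda P^{-6}E)$. So the sum over that class exceeds $4P^{-6}E+t/\lambda$ with probability at most $2e^{-t}$. Adding the three classes and epoch $0$ completes the proof.
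\end{proof}

\end{document}
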